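# The Sampling Cost of Loss Estimation with Full Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples a learner must draw from its own action distribution to build loss estimates under full bandit feedback. With semi-bandit feedback, the Geometric Resampling method of Neu and Bartók needs $d$ extra samples in expectation, however small the required bias $\varepsilon$ is. They suggested extending it to full bandit feedback through a matrix geometric series. We show that no extension can keep this guarantee. Any method that returns an estimated loss *vector* with second moment $O(d)$ needs $\Omega(d/\varepsilon^2)$ samples in expectation, so the truncated matrix series is optimal. Unbiased estimates of this kind need $2^{\Omega(d)}$ samples even for binary actions with at most three ones. We then construct estimates that are nonlinear in the action, for which the second moment and the expected number of samples are both $O(d\log(1/\varepsilon))$. We prove that no method makes both asymptotically smaller, and we determine the best second moment for all larger sample budgets.

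**Keywords:** geometric resampling, linear bandits, loss estimation, lower bounds

## 1 Introduction

This paper concerns the step in which a bandit algorithm turns one observed loss into estimates for all actions (see Figure 1). The learner has a compact decision set $\mathcal S\subset\mathbb R^d$. The environment fixes a loss vector $\ell$ that is *admissible*, meaning that $0\le v^\top\ell\le1$ for all $v\in\mathcal S$. The learner plays an action drawn from a distribution $p$, which it can sample but cannot otherwise inspect. This happens when actions come from an optimization oracle with random input, or when they depend on simulated contexts.

> **Known:** the decision set $\mathcal S$. **Unknown:** the distribution $p$ and the loss vector $\ell$.
>
> 1. The scheme receives $V\sim p$ and $Y=V^\top\ell$.
> 2. It requests further independent draws from $p$, one at a time, without seeing their losses. It may use any randomized stopping rule.
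> 3. After $N$ draws in total, counting $V$, it returns a function $\hat\ell:\mathcal S\to\mathbb R$.

**Figure 1.** The protocol of a resampling scheme.

For $\nu,s\ge1$, we call such a procedure an *$(\varepsilon,\nu,s)$-scheme* if, for every $p$ and every admissible $\ell$,

$$
\sum_u p(u)\,\bigl|\mathbb E[\hat\ell(u)]-u^\top\ell\bigr|\le\varepsilon,\qquad
\sum_u p(u)\,\mathbb E[\hat\ell(u)^2]\le\nu d,\qquad
\mathbb E[N]\le sd. \tag{1}
$$

We write averages over $p$ as sums, although our upper bounds do not need $p$ to be discrete. In the usual analyses with learning rate $\eta$, the first two quantities add $\varepsilon T+\eta\nu dT$ to the regret over $T$ rounds. Regret of order $\sqrt T$ therefore calls for $\varepsilon$ of order $T^{-1/2}$. A scheme is *linear* if $\hat\ell(u)$ is always a linear function of $u$; its dependence on $Y$ and on the draws is arbitrary. Follow-the-Perturbed-Leader (FPL) needs linear schemes, because it passes the estimates to a linear optimization oracle.

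The best-known scheme is Geometric Resampling (GR), due to Neu and Bartók (2013, 2016). When $\mathcal S$ is the standard basis, GR multiplies the observed loss by the number of draws needed to see $V$ again. Without truncation, this is a linear $(0,2,2)$-scheme. Long waits occur only after rare actions, so the expected cost stays below $d+1$ for every $p$. Theorem 2 of Neu and Bartók (2013) gives the same cost for all combinatorial decision sets under semi-bandit feedback.

Under full bandit feedback, the standard estimates involve the inverse of $P=\mathbb E[VV^\top]$ (Dani et al., 2008; Bubeck et al., 2012). Neu and Bartók (2013) close their paper by proposing to estimate this inverse through a geometric series in $I-P$. Neu and Olkhovskaya (2020) developed the proposal into Matrix Geometric Resampling (MGR). Versions of MGR have since been used for Markov decision processes (Luo et al., 2021) and in the FPL algorithm of Wei (2026) for linear bandits. In these works, the number of draws per round grows polynomially with $T$. Other authors reduce the cost of resampling by leaving the model of Figure 1. Liu et al. (2023) and van Erven et al. (2025) reuse contexts across rounds, and Chen et al. (2025) exploit the structure of the perturbations in multi-armed bandits.

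These results leave open whether a better stopping rule, or a different estimator, would be as cheap as GR. Lower bounds for sequential unbiased estimation are classical (Wolfowitz, 1947; DeGroot, 1959), but we know of none that separates the two feedback models. Writing $L=\log(1/\varepsilon)$, we prove the following.

- **Linear schemes are expensive.** For constant $\nu\ge2$, the optimal expected number of draws is $\Theta(d/\varepsilon^2)$. With forced exploration at rate $\gamma$, it is still $\Omega(d/(\varepsilon^2+\gamma))$. The obstacle already appears for binary actions with at most three ones.
- **Nonlinear schemes are exponentially cheaper.** A new method, *layered resampling*, achieves $\nu,s=O(L)$ on every decision set. It needs no exploration and no assumption on the eigenvalues of $P$.
- **The logarithm is necessary.** In the worst case over decision sets, every scheme has $\max\{\nu,s\}=\Omega(L)$. For $L\ge1$ and any budget $s\ge16L$, the best possible $\nu$ is $\Theta\bigl(1+L/\log(2+s/L)\bigr)$.

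Throughout, $c$ denotes positive absolute constants, and $\delta_u$ is the point mass at $u$.

## 2 Linear estimates on sparse decision sets

We begin with a combinatorial example that shows the obstacle in its simplest form. If the support of $p$ is almost linearly dependent, a linear estimate that is accurate on the support must be huge at some other action $u$. The scheme may return such an estimate only after checking that $p(u)$ is tiny, and this check takes many draws.

All our lower bounds use one elementary fact. Let $p,p'$ be finitely supported with $p'\ge(1-\alpha)p$, and let $\alpha n\le1/2$. Any sequence of at most $n$ draws is at least half as likely under $p'$ as under $p$. Hence every nonnegative function $W$ of the run satisfies

$$
\mathbb E_p\bigl[W\,\mathbb I\{N\le n\}\bigr]\le2\,\mathbb E_{p'}\bigl[W\,\mathbb I\{N\le n\}\bigr]. \tag{2}
$$

**Theorem 1.** *Let $k\ge1$, $d=3k+1$ and $\mathcal S=\{v\in\{0,1\}^d:\|v\|_1\le3\}$. Every linear $(\varepsilon,\nu,s)$-scheme with $\varepsilon\le2^{-k}/(24d)$ satisfies*

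$$
s\nu^2\ge c\,4^k/d^3 .
$$

*In particular, unbiased linear schemes with second moment polynomial in $d$ need $2^{\Omega(d)}$ draws in expectation.*

At the largest permitted $\varepsilon$, the bound is $\varepsilon^{-2}$ up to logarithmic factors, and $d=O(\log(1/\varepsilon))$. The proof uses the well-known fact that binary matrices can have exponentially large inverses (see Alon and Vu, 1997).

*Proof.* Name the standard basis vectors $x_0,\dots,x_k$ and $y_i,y_i'$ for $0\le i<k$. Let $p$ be uniform on the set $\mathcal A$ of the $d$ actions

$$
x_0,\qquad x_i+y_i,\qquad x_i+y_i',\qquad y_i+y_i'+x_{i+1}\qquad(0\le i<k).
$$

Put $u=x_k$. Iterating the identity

$$
x_{i+1}=2x_i-(x_i+y_i)-(x_i+y_i')+(y_i+y_i'+x_{i+1})
$$

gives $u=\sum_{a\in\mathcal A}\lambda_aa$ with $|\lambda_a|\le2^k$ and $\sum_a\lambda_a^2\le2\cdot4^k$. By linearity and (1),

$$
\bigl|\mathbb E_p[\hat\ell(u)]-u^\top\ell\bigr|\le2^kd\varepsilon\le\tfrac1{24},\qquad
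\mathbb E_p[\hat\ell(u)^2]\le2\cdot4^k\nu d^2. \tag{3}
$$

Define

$$
z=\frac16\sum_{i\le k}2^{i-k}x_i-\frac16\sum_{i<k}2^{i-k}(y_i+y_i').
$$

This vector is orthogonal to every element of $\mathcal A$ except $x_0$. Also, $x_0^\top z=\tau:=2^{-k}/6$ and $u^\top z=1/6$. For $t\in[0,1/6]$, let $\ell_t$ equal $t$ in coordinate $x_0$ and $1/6$ elsewhere. Both $\ell_t$ and $\ell_t+z$ lie in $[0,1/3]^d$, so they are admissible.

The quantity $f(t)=\mathbb E_p[\hat\ell(u)\mathbb I\{V=x_0\}]$ depends on the loss vector only through $t=x_0^\top\ell$. When $V\ne x_0$, the scheme sees the same data under $\ell_t$ and $\ell_t+z$. Thus (3) gives $f(t+\tau)-f(t)\ge1/6-2/24=1/12$. Adding $2^k$ such inequalities yields $f(1/6)-f(0)\ge2^k/12$. From now on, fix $\ell_t$ with $t\in\{0,1/6\}$ and $|f(t)|\ge2^k/24$.

Let $n=2\cdot48^2\nu sd^3$. By (3) and the Cauchy–Schwarz and Markov inequalities, $\mathbb E_p[|\hat\ell(u)|\mathbb I\{N>n\}]\le2^k/48$. Since $p(x_0)=1/d$, a second use of Cauchy–Schwarz gives

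$$
\mathbb E_p\bigl[\hat\ell(u)^2\mathbb I\{N\le n\}\bigr]\ge d\,4^k/48^2 .
$$

Finally, take $p'=(1-\alpha)p+\alpha\delta_u$ with $\alpha=1/(2n)$. Applying (1) to $p'$ and then using (2), we get

$$
\nu d\ge\alpha\,\mathbb E_{p'}[\hat\ell(u)^2]\ge\frac{d\,4^k}{4\cdot48^2\,n}.
$$

Substituting $n$ proves the theorem. ∎

## 3 A tight lower bound for linear estimates

To obtain the exact dependence on $d$ and $\varepsilon$, we let $d=2B$ and use a union of $B$ segments:

$$
\mathcal S^*=\{a_i(x):1\le i\le B,\ x\in[0,1]\},\qquad a_i(x)=(1-x)e_{2i-1}+xe_{2i}.
$$

The admissible loss vectors form the cube $[0,1]^d$. Each of our proofs uses only finitely many points of $\mathcal S^*$.

We first reduce the problem to one dimension. A *scalar procedure* reads $N\ge1$ independent draws from an unknown distribution $q$ on $[0,1]$, using a randomized stopping rule. It then returns a function $w:[0,1]\to\mathbb R$. With $X$ denoting the first draw, define

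$$
\operatorname{bias}(q)=\sum_xq(x)\bigl|\mathbb E_q[w(x)X]-x\bigr|,\quad
\operatorname{mom}(q)=\sum_xq(x)\mathbb E_q[w(x)^2],\quad
\operatorname{cost}(q)=\mathbb E_q[N].
$$

**Lemma 1.** *Let $\Pi$ be a prior on finitely many finitely supported distributions on $[0,1]$. Suppose that a scheme for $\mathcal S^*$ satisfies (1) whenever $p(a_i(x))=q_i(x)/B$ with $q_1,\dots,q_B$ in the support of $\Pi$. Then some scalar procedure satisfies*

$$
\mathbb E_{q\sim\Pi}\operatorname{bias}(q)\le9\varepsilon,\qquad
\mathbb E_{q\sim\Pi}\operatorname{mom}(q)\le162\nu,\qquad
\mathbb E_{q\sim\Pi}\operatorname{cost}(q)\le3s .
$$

*If the scheme is linear, then $w$ is affine.*

*Proof.* The function $\phi(y,z)=36\,y(1-y)z(1-z)$ integrates to $1$ over the unit square and vanishes on its boundary. Let $\psi=-\partial_y\phi-\partial_z\phi$ and $\chi=-\partial_z\phi$. In terms of $\bar y=2y-1$ and $\bar z=2z-1$,

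$$
\chi=9\bar z(1-\bar y^2),\qquad\psi=9(\bar y+\bar z)(1-\bar y\bar z).
$$

Since $|\bar y+\bar z|\le1+\bar y\bar z$, both are bounded by $9$ in absolute value. Write $\psi_i,\chi_i$ for their values at $(\ell_{2i-1},\ell_{2i})$.

The procedure draws a uniform index $I\in\{1,\dots,B\}$, a uniform $\ell\in[0,1]^d$, and $q_i\sim\Pi$ for $i\ne I$, all independently. The unknown $q$ plays the role of $q_I$. The procedure runs the scheme with $V=a_I(X)$ and $Y=V^\top\ell$. To simulate a further draw from $p$, it picks a uniform segment, and it reads a draw from $q$ only if that segment is $I$. It returns

$$
w(x)=\psi_I\,\hat\ell(a_I(x))/B,
$$

which is affine if $\hat\ell$ is linear. When $q\sim\Pi$, the index $I$ is independent of $(q_1,\dots,q_B,\ell)$. Thus $V\sim p$ given $p$ and $\ell$, and (1) applies.

Each further draw falls in segment $I$ with probability $1/B$, independently of the past. The average cost is therefore at most $1+sd/B\le3s$. For the second moment, conditioning on $I=i$ increases the expectation of a nonnegative variable by a factor of at most $B$. Given $p$ and $\ell$, this yields

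$$
\sum_{i,x}\frac{q_i(x)}B\,\mathbb E[w(x)^2\mid I=i]\le\frac{81}B\sum_up(u)\,\mathbb E[\hat\ell(u)^2]\le162\nu .
$$

For the bias, fix $p$ and a point $u=a_i(x)$ in its support. We can write

$$
F(\ell):=\mathbb E[\hat\ell(u)\mid p,\ell]=\sum_vp(v)f_v(v^\top\ell),
$$

where $f_v(y)$ is the mean of $\hat\ell(u)$ when the scheme receives $V=v$ and $Y=y$. These functions are bounded, by (1). All integrals below are over $\ell\in[0,1]^d$.

If $v$ lies outside segment $i$, then $\int\chi_if_v=0$. If $v=a_i(x')$, then $f_v(v^\top\ell)$ is constant along the direction $(x',x'-1)$ in the plane of $(\ell_{2i-1},\ell_{2i})$. The derivative of $\phi$ in this direction is $\chi-x'\psi$, and it integrates to zero along every chord of the square in that direction. Hence $\int\chi_if_v=x'\int\psi_if_v$. Summing over $v$, we find

$$
\int\chi_iF=\mathbb E[w(x)X\mid p,I=i].
$$

Integration by parts gives $\int\chi_i\,u^\top\ell=x$. Therefore

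$$
\bigl|\mathbb E[w(x)X\mid p,I=i]-x\bigr|\le9\int|F(\ell)-u^\top\ell| .
$$

Multiplying by $q_i(x)/B$ and summing over $i,x$ gives at most $9\varepsilon$. Averaging over $p$ and applying Jensen's inequality completes the proof. ∎

The next theorem allows the scheme to rely on uniform exploration of the basis vectors at rate $\gamma$.

**Theorem 2.** *Let $\varepsilon>0$ and $\gamma\in[0,1]$. Suppose that a linear scheme for $\mathcal S^*$ satisfies (1) for all $p$ with $p(e_j)\ge\gamma/d$ for every $j$. Then*

$$
s\,\nu\log(2\nu)\ge\frac c{\varepsilon^2+\gamma\nu}.
$$

*In particular, if $\nu=O(1)$ and $\varepsilon=T^{-1/2}$, the worst-case expected number of draws is $\Omega(dT)$ for $\gamma=0$ and $\Omega(d\sqrt T)$ for $\gamma=T^{-1/2}$.*

*Proof.* Let $\sigma=144(\varepsilon+\sqrt{\gamma\nu})$. If $\sigma\ge1/2$, the claim follows from $s,\nu\ge1$, so assume $\sigma<1/2$. Let $q$ put mass $\gamma$ on $1$ and mass $(1-\gamma)/2\ge1/3$ on each of $0$ and $\sigma$. Set $G=\lceil\log_2\nu\rceil+18$, and for $g=1,\dots,G$ define

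$$
n_g=2^gs,\qquad\alpha_g=\frac1{2n_g},\qquad q_g=(1-\alpha_g)q+\alpha_g\delta_1 .
$$

All these distributions give mass at least $1/4$ to $0$ and at least $\gamma$ to $1$. We may therefore apply Lemma 1 to the prior with weight $1/2$ on $q$ and $1/(2G)$ on each $q_g$. This gives

$$
\operatorname{bias}(q)\le18\varepsilon,\quad\operatorname{mom}(q)\le324\nu,\quad\operatorname{cost}(q)\le6s,\quad\sum_g\operatorname{mom}(q_g)\le324G\nu .
$$

Let $\omega$ be the slope of $w$. From $\sigma\omega=w(\sigma)-w(0)$ we get

$$
\mathbb E_q[\omega X]\ge1-72\varepsilon/\sigma,\qquad\sigma^2\mathbb E_q[\omega^2]\le2592\nu .
$$

On the other hand,

$$
\mathbb E_q[\omega X]\le\sigma\mathbb E_q|\omega|+\sqrt{\gamma\,\mathbb E_q[\omega^2]}\le\sigma\mathbb E_q|\omega|+51\sqrt{\gamma\nu}/\sigma .
$$

Our choice of $\sigma$ now gives $\sigma\mathbb E_q|\omega|\ge1/2$. Long runs contribute at most $1/4$ to this quantity, since

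$$
\sigma\,\mathbb E_q\bigl[|\omega|\mathbb I\{N>n_G\}\bigr]\le\sqrt{2592\nu\cdot6s/n_G}\le1/4 .
$$

Divide the other runs into $\mathcal E_1=\{N\le n_1\}$ and $\mathcal E_g=\{n_{g-1}<N\le n_g\}$ for $2\le g\le G$. Since $\omega=w(1)-w(0)$ and $q_g(0),q_g(1)\ge\alpha_g$, we have $\operatorname{mom}(q_g)\ge\alpha_g\mathbb E_{q_g}[\omega^2]/2$. By (2),

$$
\mathbb E_q[\omega^2\mathbb I\{\mathcal E_g\}]\le8n_g\operatorname{mom}(q_g).
$$

Also, $\sum_gn_g\mathbb P_q[\mathcal E_g]\le2s+2\,\mathbb E_q[N]\le14s$. Two applications of Cauchy–Schwarz give

$$
\frac1{4\sigma}\le\sum_{g=1}^G\sqrt{8n_g\operatorname{mom}(q_g)\,\mathbb P_q[\mathcal E_g]}\le\sqrt{8\cdot324G\nu\cdot14s}.
$$

The theorem follows because $G=O(\log(2\nu))$ and $\sigma^2=O(\varepsilon^2+\gamma\nu)$. ∎

### 3.1 Optimality of the matrix geometric series

The matching upper bound is essentially due to Neu and Olkhovskaya (2020). We include a short proof in our normalization. By John's theorem, after restricting to the span of $\mathcal S$ and changing coordinates, we may assume that $\|v\|_2\le1$ on $\mathcal S$ and that $\|\ell\|_2\le\sqrt d$. The set $\mathcal S^*$ already has these properties.

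For an integer $s$, MGR draws $V_1,\dots,V_{sd-1}$ and returns the vector $\Gamma VY$, where

$$
\Gamma=\sum_{k=0}^{sd-1}Q_k,\qquad Q_k=(I-V_1V_1^\top)\cdots(I-V_kV_k^\top).
$$

**Proposition 1.** *MGR is a linear $(s^{-1/2},2,s)$-scheme. If $P\succeq(\gamma/d)I$, its bias is also at most $e^{-\gamma s/2}$.*

*Proof.* The mean of the estimate is $\ell-(I-P)^{sd}\ell$. The bias is thus at most $\|P^{1/2}(I-P)^{sd}\ell\|_2\le\max_t\sqrt t\,e^{-ts}$, where $t$ ranges over the eigenvalues of $dP$. This implies both bias bounds.

The second moment is at most $\mathbb E\operatorname{tr}(P\Gamma P\Gamma^\top)$. For $l\ge k$, we have

$$
\mathbb E\operatorname{tr}(PQ_kPQ_l^\top)=\mathbb E\operatorname{tr}\bigl(Q_k^\top PQ_k\,P(I-P)^{l-k}\bigr)\ge0 .
$$

Since $\sum_{j\ge0}P(I-P)^j\preceq I$, the second moment is at most $2\sum_k\mathbb E\operatorname{tr}(Q_k^\top PQ_k)$. Now $Q_{k+1}$ has the same law as $(I-VV^\top)Q_k$, and $(I-VV^\top)^2\preceq I-VV^\top$. Hence $\mathbb E\operatorname{tr}(Q_k^\top PQ_k)\le\mathbb E\|Q_k\|_F^2-\mathbb E\|Q_{k+1}\|_F^2$, and the sum telescopes to at most $d$. ∎

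For constant $\nu\ge2$, Theorem 2 is therefore tight when $\gamma=0$. For $\gamma>0$, it is tight up to a factor of $\log(1/\varepsilon)$.

## 4 Loss estimation by layered resampling

A nonlinear estimate can shrink toward zero at actions that the samples explain poorly. Our scheme handles the missing part of their losses in a further layer, which concentrates on those actions. Deeper layers take more draws, but they are entered only when the played action is itself poorly explained. As in GR, these two effects cancel in expectation.

For $u\in\mathbb R^d$ and a list $A=(a_1,\dots,a_n)$, let $\Sigma_A=\sum_ia_ia_i^\top$ and define

$$
h(u;A)=u^\top(\Sigma_A+uu^\top)^+u,\qquad b_i(u;A)=u^\top(\Sigma_A+uu^\top)^+a_i,
$$

where $^+$ denotes the pseudoinverse. The number $h(u;A)$ is the leverage score of $u$. Lemma 3, stated after the proof of Theorem 3, collects the properties of these quantities that we need.

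> **Algorithm 1: Layered resampling**
>
> **Input:** $V$, $Y$, integers $\beta\ge4$ and $J\ge1$, and a cap $M\le\infty$.
>
> **Initialization:** $n=\beta d-1$, $\rho_0\equiv1$, $\hat\ell\equiv0$. Draw $U$ uniformly from $[0,1)$.
>
> **For** $j=0,\dots,J-1$, as long as $U<\rho_j(V)$:
>
> 1. Draw from $p$, accepting each draw $v$ with probability $\rho_j(v)$, until $2n-1$ draws are accepted. If the draws of all layers together would exceed $M$, return the current $\hat\ell$.
> 2. Let $K_j$ be the number of draws in this layer divided by $2n-1$.
> 3. Let $A_j$ list the first $n$ accepted draws. Let $A_j'$ list $V$ followed by the other $n-1$.
> 4. Add $D_j(u)=nK_j\,\rho_j(u)\,b_1(u;A_j')\,Y$ to $\hat\ell(u)$.
> 5. Set $\rho_{j+1}(u)=\rho_j(u)\,h(u;A_j)$.
>
> **Return** $\hat\ell$.

Several ingredients are borrowed. Adding the query point to the Gram matrix is due to Vovk (2001) and Azoury and Warmuth (2001), and the exchangeability argument for leverage scores is that of Forster and Warmuth (2002). Repeated sampling by leverage scores appears in Cohen et al. (2015), and randomly truncated telescoping sums appear in Rhee and Glynn (2015). The factor $K_j$ is an averaged GR estimate.

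For the analysis, we exclude the trivial case $p=\delta_0$. Imagine that all $J$ layers are sampled to completion, regardless of $V$, $U$ and $M$. Define

$$
Z_j=\sum_vp(v)\rho_j(v)>0,\qquad p_j=p\rho_j/Z_j,\qquad\bar h_j(u)=\mathbb E_{A\sim p_j^{\otimes n}}[h(u;A)],
$$

and the events

$$
\mathcal R_j=\{U<\rho_j(V)\},\qquad\mathcal C_j=\{(2n-1)(K_0+\dots+K_j)\le M\}.
$$

Both sequences of events are decreasing, so $\hat\ell=\sum_jD_j\,\mathbb I\{\mathcal R_j\cap\mathcal C_j\}$.

Let $\mathcal G$ be the $\sigma$-algebra generated by $A_0,\dots,A_{J-1}$. In rejection sampling, the accepted values are independent of the waiting times. Moreover, layer $j$ affects later layers only through $A_j$. Given $\mathcal G$, the pair $(V,U)$, the numbers $K_j$ and the remaining accepted draws are therefore mutually independent, with

$$
\mathbb P[\mathcal R_j\mid\mathcal G]=Z_j,\qquad\mathbb E[K_j\mid\mathcal G]=1/Z_j,\qquad\mathbb E[K_j^2\mid\mathcal G]\le2/Z_j^2. \tag{4}
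$$

Given $\mathcal G$ and $\mathcal R_j$, the list $A_j'$ has law $p_j^{\otimes n}$. Finally, the conditional mean of $Z_{j+1}/Z_j$ given $A_0,\dots,A_{j-1}$ is $\sum_up_j(u)\bar h_j(u)$. Lemma 3 thus gives

$$
\sum_up_j(u)\bar h_j(u)\le1/\beta,\qquad\mathbb E[Z_j/Z_i]\le\beta^{i-j}\quad(i\le j). \tag{5}
$$

We first show that the bias is multiplicative and never overstates a loss. This is also the form of the bias in truncated GR and in implicit exploration (Kocák et al., 2014).

**Lemma 2.** *For every $u\in\mathcal S$, we have $\mathbb E[\hat\ell(u)]=(1-\Delta(u))\,u^\top\ell$, where $\Delta(u)\in[0,1]$ and*

$$
\sum_up(u)\Delta(u)\le\beta^{-J}+\frac{5\beta dJ}M .
$$

*Proof.* By Lemma 3 and the exchangeability of $A_j'$,

$$
\mathbb E[n\,b_1(u;A_j')V\mid\mathcal G,\mathcal R_j]=(1-\bar h_j(u))\,u .
$$

Let $\kappa_j=Z_j\,\mathbb E[K_j\mathbb I\{\mathcal C_j\}\mid\mathcal G]\in[0,1]$. Then

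$$
\mathbb E[\hat\ell(u)\mid\mathcal G]=u^\top\ell\sum_j\kappa_j\rho_j(u)(1-\bar h_j(u)).
$$

The sum is nonnegative, and $\mathbb E[\rho_j(u)\bar h_j(u)]=\mathbb E[\rho_{j+1}(u)]$. Telescoping proves the first claim, with

$$
\Delta(u)=\mathbb E[\rho_J(u)]+\sum_j\mathbb E\bigl[(1-\kappa_j)\rho_j(u)(1-\bar h_j(u))\bigr].
$$

It follows that $\sum_up(u)\Delta(u)\le\beta^{-J}+\sum_j\mathbb E[(1-\kappa_j)Z_j]$. Since $1-\mathbb I\{\mathcal C_j\}\le\frac{2n}M\sum_{i\le j}K_i$, Equation (4) gives

$$
(1-\kappa_j)Z_j\le\frac{2n}MZ_j^2\sum_{i\le j}\mathbb E[K_iK_j\mid\mathcal G]\le\frac{2n}M\Bigl(2+\sum_{i<j}\frac{Z_j}{Z_i}\Bigr).
$$

By (5) and $\beta\ge4$, the expectation of the right side is at most $5\beta d/M$. ∎

**Theorem 3.** *On every decision set, layered resampling is an $(\varepsilon,\nu,s)$-scheme with*

$$
\varepsilon=\beta^{-J}+\frac{5\beta dJ}M,\qquad\nu=10J,\qquad s=2\beta J,
$$

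*and $|\hat\ell(u)|\le M$ always holds. In particular, for $\varepsilon\le1/e$, setting $\beta=4$, $J=\lceil\log_4(1/\varepsilon)\rceil$ and $M=\infty$ gives bias at most $\varepsilon$ with $\nu,s=O(\log(1/\varepsilon))$.*

*Proof.* By (4), each layer costs at most $Z_j\cdot(2n-1)/Z_j$ draws in conditional expectation. Hence $\mathbb E[N]\le1+(2n-1)J\le2\beta dJ$. Also, $|D_j(u)|\le nK_j$ is at most the number of draws in layer $j$, which gives $|\hat\ell(u)|\le M$. Lemma 2 bounds the bias.

It remains to bound the second moment. Lemma 3 and exchangeability give $\mathbb E[b_1(u;A_j')^2\mid\mathcal G,\mathcal R_j]\le\bar h_j(u)/n$. Together with (4), this yields

$$
\mathbb E[D_j(u)^2\mathbb I\{\mathcal R_j\}\mid\mathcal G]\le2n\,t_j(u)^2,\qquad t_j(u):=\rho_j(u)\sqrt{\bar h_j(u)/Z_j}.
$$

By Minkowski's inequality, $\mathbb E[\hat\ell(u)^2\mid\mathcal G]\le2n\bigl(\sum_jt_j(u)\bigr)^2$. The diagonal terms satisfy $\sum_up(u)t_j(u)^2\le1/\beta$, by (5) and $\rho_j\le1$. For $i<j$, we use $t_i(u)\le Z_i^{-1/2}$ to get

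$$
\sum_up(u)t_i(u)t_j(u)\le\sqrt{\frac{Z_j}{Z_i}}\sum_up_j(u)\sqrt{\bar h_j(u)}\le\sqrt{\frac{Z_j}{\beta Z_i}} .
$$

By (5) and Jensen's inequality, this has expectation at most $\beta^{-(j-i+1)/2}$. These bounds sum over $j>i$ to at most $2/\beta$. Altogether,

$$
\sum_up(u)\,\mathbb E[\hat\ell(u)^2]\le2nJ\Bigl(\frac1\beta+\frac4\beta\Bigr)\le10dJ. \qquad∎
$$

The next lemma states the standard facts about leverage scores that we used above.

**Lemma 3.** *Write $h=h(u;A)$ and $b_i=b_i(u;A)$. Then $h\in[0,1]$, with $h>0$ if $u\ne0$, and*

$$
\sum_ib_ia_i=(1-h)u,\qquad\sum_ib_i^2=h(1-h).
$$

*If $u,a_1,\dots,a_n$ are i.i.d., then $\mathbb E[h]\le d/(n+1)$.*

*Proof.* Let $W$ be the matrix with columns $u,a_1,\dots,a_n$. The matrix $W^\top(WW^\top)^+W$ is an orthogonal projection of rank at most $d$, and its first column is $(h,b_1,\dots,b_n)$. Idempotence gives $h=h^2+\sum_ib_i^2$, so $h\in[0,1]$. Multiplying the projection on the left by $W$ returns $W$, so $hu+\sum_ib_ia_i=u$. In particular, $h=0$ forces $u=0$. In the i.i.d. case, the $n+1$ diagonal entries have the same mean and sum to at most $d$. ∎

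### 4.1 Running time

The functions $\rho_j$ and $\hat\ell$ are stored through the matrices $\Sigma_{A_j}^+$ and $\Sigma_{A_j'}^+$. If $u$ lies outside the range of $\Sigma_A$, then $h=1$ and $b_1=0$. Otherwise, with $\lambda=u^\top\Sigma_A^+u$, the Sherman–Morrison formula gives $h=\lambda/(1+\lambda)$ and $b_1=u^\top\Sigma_A^+a_1/(1+\lambda)$. Evaluating $\hat\ell$ at one action thus takes $O(d^2J)$ arithmetic operations, and building it takes $O(\beta d^3J^2)$ in expectation.

### 4.2 Learning with simulated contexts

Nonlinear estimates suffice when the available actions can be listed. Suppose that in round $t$ the environment chooses an admissible $\ell_t$, possibly depending on the past. A set $\mathcal S_t\subseteq\mathcal S$ of at most $H$ actions is then drawn independently from a fixed distribution that the learner can simulate. Regret is measured against a fixed policy $\pi^*$ that selects an element of each set.

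Let the learner play $u\in\mathcal S_t$ with probability $\pi_t(u\mid\mathcal S_t)\propto\exp\bigl(-\sum_{r<t}\hat\ell_r(u)/M\bigr)$. It builds $\hat\ell_t$ by Algorithm 1, obtaining each draw by running $\pi_t$ on a simulated set.

**Corollary 1.** *Let $T,H\ge2$, $\beta=4$, $J=\lceil\log_4T\rceil$ and $M=\lceil\sqrt{30dJT/\log H}\rceil$. The expected regret is $O(\sqrt{dT\log H\log T}+\log H)$, and the expected number of simulator calls per round is at most $8dJ$.*

Dai et al. (2023) obtain this regret, up to logarithmic factors, with a number of calls per round that is polynomial in $T$. Our proof uses the ghost sample argument of Neu and Olkhovskaya (2020).

*Proof.* Let $\mathcal S_0$ be an independent copy of $\mathcal S_1$. Since $|\hat\ell_t|\le M$, the standard inequality for exponential weights gives

$$
\sum_t\Bigl(\sum_u\pi_t(u\mid\mathcal S_0)\hat\ell_t(u)-\hat\ell_t(\pi^*(\mathcal S_0))\Bigr)\le M\log H+\frac1M\sum_{t,u}\pi_t(u\mid\mathcal S_0)\hat\ell_t(u)^2 .
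$$

Averaging $\pi_t(\cdot\mid\mathcal S_0)$ over $\mathcal S_0$ gives the distribution $p$ of round $t$. By Lemma 2, the comparator's loss is not overestimated in expectation. The learner's loss is underestimated by at most $4^{-J}+20dJ/M$ per round. Theorem 3 then bounds the regret by $M\log H+30dJT/M+1$. ∎

## 5 A lower bound for all schemes

We now show that the number of layers reflects a cost that every scheme must pay.

**Theorem 4.** *Let $0<\varepsilon\le1/e$ and $L=\log(1/\varepsilon)$. Every $(\varepsilon,\nu,s)$-scheme for $\mathcal S^*$ satisfies*

$$
\nu\ge\frac{cL}{\log(2+s/L)} .
$$

*In particular, $\max\{\nu,s\}\ge cL$, and no unbiased scheme for $\mathcal S^*$ has finite $\nu$ and $s$.*

For $s\ge16L$, apply Theorem 3 with $\beta=\lfloor s/(4L)\rfloor$, $J=\lceil L/\log\beta\rceil$ and $M=\infty$. This respects the budget and gives $\nu=O(1+L/\log(2+s/L))$. Since $\nu\ge1$ by convention, Theorem 4 is tight throughout this range.

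In the proof, each of many scales is present with probability $1/2$. The scheme must be accurate at a scale when no larger one is present, and it cannot cheaply tell whether this is the case. It therefore pays at every scale.

*Proof.* Let $\beta=16(1+s/L)^2$, so that $\log(2\beta)\le7\log(2+s/L)$. If $L\le4\log(2\beta)$, the claim follows from $\nu\ge1$. Otherwise, $D=\lfloor(L-\log18)/\log(2\beta)\rfloor$ satisfies

$$
18\varepsilon(2\beta)^D\le1,\qquad D\ge\frac L{2\log(2\beta)},\qquad\beta D\ge\frac{L\sqrt\beta}4\ge s. \tag{6}
$$

It suffices to prove $\nu\ge cD$.

Put $x_k=\beta^{k-D}$ for $1\le k\le D$. For $\xi\in\{0,1\}^D$, let $q_\xi(x_k)=\xi_k\beta^{-k}$. The remaining mass, which is at least $14/15$, is placed on $0$. Apply Lemma 1 with $\xi$ uniform, and let $\mathbb E$ include the average over $\xi$. Whenever $\xi_k=1$, the bias bound and (6) give

$$
\bigl|\mathbb E_{q_\xi}[w(x_k)X]-x_k\bigr|\le9\varepsilon\,2^D\beta^k\le x_k/2. \tag{7}
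$$

Define

$$
r_k=\frac X{x_k}\mathbb I\{X\le x_k\},\qquad W_k=\xi_k|w(x_k)|\,r_k,\qquad\nu_k=\beta^{-k}\mathbb E[\xi_kw(x_k)^2],\qquad s_k=\mathbb E[Nr_k^2].
$$

We always have $\sum_kr_k^2\le2$. Thus

$$
\sum_k\nu_k\le162\nu,\qquad\sum_ks_k\le6s,\qquad\mathbb E[r_k^2]\le\sum_{j\le k}\beta^{-j}\beta^{2(j-k)}\le2\beta^{-k}. \tag{8}
$$

Fix $k$. Let $\xi'$ be $\xi$ with all coordinates after $k$ set to zero. Let $\mathbb E'$ denote expectation when $\xi$ is uniform and the procedure runs on $q_{\xi'}$. In this experiment $X\le x_k$, and $\xi_k=1$ with probability $1/2$. Hence (7) implies $\mathbb E'[W_k]\ge1/4$.

We transfer this inequality to $\mathbb E$, treating runs of different lengths separately. For $g\ge0$, let $n_g=\beta^{k+g+1}/4$. Set $\mathcal E_0=\{N\le n_0\}$ and $\mathcal E_g=\{n_{g-1}<N\le n_g\}$ for $g\ge1$.

Consider the event that $\xi_j=0$ for all $k<j\le\min\{k+g,D\}$. It is independent of $\xi'$ and has probability at least $2^{-g}$. On this event, $q_\xi$ is obtained from $q_{\xi'}$ by moving mass at most $\frac{16}{15}\beta^{-k-g-1}$ away from $0$. Consequently, $q_\xi\ge\bigl(1-\frac1{2n_g}\bigr)q_{\xi'}$, and (2) gives

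$$
\mathbb E'[W_k\mathbb I\{\mathcal E_g\}]\le2^{g+1}\,\mathbb E[W_k\mathbb I\{\mathcal E_g\}]\le2^{g+1}\sqrt{\beta^k\nu_k\,\mathbb E[r_k^2\mathbb I\{\mathcal E_g\}]} .
$$

For $g=0$, we bound the last expectation by (8). For $g\ge1$, it is at most $s_k/n_{g-1}=4s_k\beta^{-k-g}$. Summing over $g$ and using $\beta\ge16$, we obtain

$$
\frac14\le2\sqrt{2\nu_k}+4\sqrt{\nu_ks_k}\sum_{g\ge1}\Bigl(\frac2{\sqrt\beta}\Bigr)^g\le3\sqrt{\nu_k}+16\sqrt{\frac{\nu_ks_k}\beta}.
$$

Now sum over $k$, and apply Cauchy–Schwarz and (8):

$$
\frac D4\le3\sqrt{162\,D\nu}+16\sqrt{972\,\nu s/\beta}.
$$

Since $s/\beta\le D$ by (6), this gives $\nu\ge cD$. ∎

## 6 Conclusions and open problems

We have shown that the sampling guarantee of GR does not extend to full bandit feedback. Among linear schemes with second moment $O(d)$, the matrix series suggested by Neu and Bartók is optimal, and no stopping rule improves its worst-case cost by more than a constant factor. Nonlinear estimates reduce the dependence on $1/\varepsilon$ from quadratic to logarithmic, at the price of a logarithmic factor in the second moment. This price is unavoidable.

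Our lower bounds concern estimators that use fresh samples and satisfy (1). They are not regret lower bounds. An algorithm may avoid them by reusing samples across rounds, by exploiting special properties of its distributions, or through an analysis that does not rely on the second moment.

Two questions remain. First, Theorems 1 and 3 separate linear from nonlinear schemes on binary decision sets, but Theorem 4 uses real-valued actions. We do not know whether every binary decision set admits an unbiased nonlinear scheme with $\nu$ and $s$ polylogarithmic in $d$. Second, layered estimates cannot be passed directly to a linear optimization oracle. It would be useful to identify large combinatorial decision sets over which they can still be optimized efficiently.
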